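# HiPPO Matrices of Generic Measures Have Linear Quasiseparable Rank in Every Orthonormal Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear state-space layers owe their memory to HiPPO matrices and their fast algorithms to the structure of those matrices. Gu et al. (2021) attached $N\times N$ HiPPO matrices to arbitrary measures and proved that the classical measures give 3-quasiseparable ones. We determine how far this result extends for measures on $[-1,1]$. In the orthogonal polynomial basis, the quasiseparable rank is bounded exactly when the measure is semiclassical, and is otherwise at least $N/3$ for infinitely many $N$. Our main result is that a unitary change of basis, as used by S4, cannot restore the structure in general. If a probability measure has algebraically independent moments, the rank is at least $N/60-2$ for every $N$ and in every orthonormal basis. This holds for explicit analytic densities arbitrarily close to the uniform one. Approximation alone also fails in the worst case. The two relaxations together succeed: every HiPPO matrix is orthogonally similar to a matrix within relative Frobenius error $\varepsilon$ of quasiseparable rank $O(\log^2N\log(1/\varepsilon))$.

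## 1 Introduction

A sequence model with a bounded state has to decide which parts of the past to keep, and it has to update its state cheaply. The HiPPO framework [2] encodes the first decision in a measure $\omega$ and derives from it a state equation $\dot x=-Ax+Bu$. The cost of the update then depends on the structure of $A$.

The Linear State-Space Layer (LSSL) of Gu et al. [1] is built on the idea that the measure can be learned at little computational cost. Three results in that paper support this idea. Every measure has a HiPPO matrix (Theorem 1). For classical measures the matrix is 3-quasiseparable (Corollary 4.1). For quasiseparable matrices the convolution kernel takes a quasi-linear number of arithmetic operations (Theorem 2).

Ideally, the second result would be as general as the first. One might allow a larger constant, or a better basis. S4 [3] shows that the latter can help, since the original HiPPO matrices become diagonal plus low-rank after a unitary conjugation. We examine each way of extending the corollary.

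- **More measures.** In the polynomial basis, bounded rank extends to the semiclassical measures and no further. Even the density $1+e^z$ has rank at least $N/3$ infinitely often.
- **Other bases.** For a generic measure, the rank is linear in $N$ in every orthonormal basis. In an arbitrary basis, either the state matrix or the Gram matrix has linear quasiseparable rank.
- **Approximation.** In the polynomial basis, some measures need linear rank even for constant relative error. After a rotation, polylogarithmic rank suffices for every measure.

| | Polynomial basis | Best orthonormal basis |
|---|---|---|
| Exact | $N/2$ (Theorem 3) | $\Theta(N)$ (Theorem 2) |
| Relative error $\varepsilon\le 1/2$ | $\Theta(N)$ (Theorem 3) | $O(\log^2N\log(1/\varepsilon))$ (Theorem 4) |

*Table 1: (**Worst case over measures.**) Quasiseparable rank of a HiPPO matrix of even size $N$. Errors are in Frobenius norm.*

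**Summary of Contributions**

- We classify the measures of bounded rank and compute that rank. For Jacobi weights, the constant 3 of [1] improves to the optimal value 2 (Section 3).
- We prove a linear lower bound that holds in all orthonormal bases at once. The proof reduces the problem modulo 3, where differentiation produces a dimension expander made of three Hankel matrices (Section 4).
- We prove an approximate version of Corollary 4.1 of [1] for all measures, and show that it needs both the approximation and the change of basis (Section 5).

## 2 Technical Background

Throughout, $\omega$ is a finite positive measure on $[-1,1]$ with infinite support. We write $\omega(f)=\int f\,d\omega$. Its orthonormal polynomials are $p_0,p_1,\dots$, and $\mathcal P_N$ is the space of polynomials of degree less than $N$.

**HiPPO matrices.** Appendix D.2 of [1] derives a *translated* matrix for sliding windows and a *scaled* matrix for growing windows. Up to the sign and timescale in the state equation, both have the form

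$$A_{nk}=a(p_n,p_k)\quad(0\le n,k<N),\qquad a(f,g)=\omega(\sigma f'g)+\nu(fg), \tag{1}$$

where

$$\text{translated: }\ \sigma=2,\ \ \nu(f)=2f(-1);\qquad\qquad \text{scaled: }\ \sigma=1+z,\ \ \nu=\omega .$$

Lebesgue measure gives HiPPO-LegT and HiPPO-LegS. We write $A=A_N(\omega)$. Our results hold for both variants unless one is specified.

**Quasiseparable rank.** Cutting the indices of a square matrix $M$ into those below $m$ and the rest produces two off-diagonal blocks. Let $\operatorname{qs}(M)$ be the largest rank of such a block over all cuts. Then $M$ is $q$-quasiseparable in the sense of [1] exactly when $\operatorname{qs}(M)\le q$. Every $N\times N$ matrix has $\operatorname{qs}(M)\le N/2$.

**Changes of basis.** For invertible $T$, the basis $e_i=\sum_nT_{in}p_n$ replaces the state $x$ by $Tx$ and the state matrix by $TAT^{-1}$. Its Gram matrix in $L^2(\omega)$ is $TT^*$. The basis is orthonormal exactly when $T$ is unitary.

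**Semiclassical measures.** A measure is *semiclassical* [5] if there are polynomials $\phi\ne0$ and $\psi$ such that $\omega(\phi g')=\omega(\psi g)$ for all polynomials $g$. For a density that is smooth and positive on $(-1,1)$, this implies $(\phi\omega)'=-\psi\omega$, so $\omega'/\omega$ is rational.

## 3 HiPPO Matrices in the Polynomial Basis

We first keep the basis of [1] and vary the measure. Call real polynomials $(\phi,\psi)$ with $\phi\neq0$ a *Pearson pair* if

$$a(g,\phi)=\omega(g\psi)\quad\text{for all polynomials } g. \tag{2}$$

The degree of a pair is $\max(\deg\phi,\deg\psi)$. Let $d(\omega)$ be the least degree of a Pearson pair, or $\infty$ if there is none.

**Theorem 1.** *For every measure $\omega$, one of the following holds.*

1. *The measure is semiclassical and $d(\omega)<\infty$. Then $\operatorname{qs}(A_N)\le d(\omega)$ for all $N$, with equality for $N\ge3d(\omega)$.*
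2. *The measure is not semiclassical. Then $\operatorname{qs}(A_N)\ge N/3$ for infinitely many $N$.*

In particular, rank $o(N)$ already implies bounded rank. The dichotomy is sensitive to simple operations on measures. The densities $1$ and $e^z$ fall under the first case. Their sum falls under the second, because $e^z/(1+e^z)$ is not rational.

**Corollary 3.1.** *Let $\omega=(1-z)^\alpha(1+z)^\beta\,dz$ with $\alpha,\beta>-1$, and let $N\ge6$. The scaled matrix has quasiseparable rank 1. The translated matrix has quasiseparable rank 1 if $\alpha=\beta=0$, and 2 otherwise.*

The implementation in [1, Appendix E.2] trains within a class of 1-quasiseparable matrices. Among the translated matrices of Corollary 3.1, that class therefore contains only the Legendre one. Appendix B proves both results.

## 4 HiPPO Matrices in an Arbitrary Basis

Large rank in one basis says little about other bases: a dense symmetric matrix is diagonal after a rotation. We now show that no such simplification exists for a typical measure.

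### 4.1 A Linear Lower Bound

Call a probability measure *generic* if its moments $\omega(z),\omega(z^2),\dots$ are algebraically independent over $\mathbb Q$.

**Theorem 2.** *Let $\omega$ be generic. For every $N$ and every $T\in GL_N(\mathbb C)$,*

$$2\operatorname{qs}(TA_NT^{-1})+3\operatorname{qs}(TT^*)\ \ge\ \frac N{30}-4 .$$

*In particular, $\operatorname{qs}(UA_NU^*)\ge N/60-2$ for every unitary $U$.*

The proof uses only the middle cut. It therefore also rules out banded plus low-rank forms, and hierarchical forms with low-rank off-diagonal blocks, whenever the basis is orthonormal and the bandwidths and ranks are $o(N)$. The Gram term cannot be omitted, since the scaled matrix is diagonal in the non-orthogonal basis $(1+z)^n$.

**An explicit measure.** Let $P_k$ be the Legendre polynomials, $\ell_k$ the $k$th prime, and $M$ a positive integer. Consider the density

$$\omega_M(z)=\frac12+\sum_{k\ge1}e^{-Mk\sqrt{\ell_k}}\,P_k(z).$$

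Since $|P_k|\le1$ on $[-1,1]$, we have $|\omega_M-\frac12|\le(e^{\sqrt2M}-1)^{-1}<\frac13$ there. Thus $\omega_M$ is a positive probability density, and it tends uniformly to $\frac12$ as $M$ grows. It is an entire function because $|P_k(z)|\le(2|z|+1)^k$.

The exponents are algebraic and linearly independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem, the coefficients are algebraically independent. The moments are obtained from them by an invertible triangular affine map over $\mathbb Q$, so $\omega_M$ is generic. Multiplying the coefficients of the $P_k$ by independent uniform variables in $[0,1]$ also gives a generic measure, with probability one.

### 4.2 From Quasiseparability to Dimension Expansion

A low-rank cut in an orthonormal basis gives two orthogonal spaces of polynomials, each nearly closed under differentiation. After removing a few dimensions, the Leibniz rule shows that all products $vw$ from the two spaces are annihilated by three functionals. In the translated case these are $\omega$, $\omega\circ\partial$ and $\omega\circ\partial^2$, where $\partial=d/dz$. Three freely chosen functionals can prevent this.

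**Lemma 4.1.** *There is an algebraically closed field $\mathbb K$ of characteristic 3 with the following property. For every $n$ there are linear functionals $\Lambda_0,\Lambda_1,\Lambda_2$ on $\mathbb K[y]$ such that, if subspaces $X,Y\subseteq\mathbb K[y]_{<n}$ of dimensions $s,t$ satisfy $\Lambda_i(fg)=0$ for all $i$, $f\in X$ and $g\in Y$, then*

$$3st\le s(n-s)+t(n-t).$$

The difficulty is that our three functionals are all determined by one of them. In characteristic 3, however, $\partial$ treats $y=z^3$ as a constant. A single functional then consists of three independent functionals in $y$, and differentiation shifts one into the position of the next. This connects the problem to Lemma 4.1. Genericity is what allows us to change the characteristic. Appendix C gives the full proof.

## 5 Approximating HiPPO Matrices

The preceding results concern exact rank. We next allow an error, starting in the polynomial basis.

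**Theorem 3.** *For every even $N$ and every $\eta>0$, there is a positive polynomial probability density on $[-1,1]$ such that every $N\times N$ matrix $\widetilde A$ satisfies*

$$\|A_N-\widetilde A\|_F^2\ \ge\ \Big(1-\frac{2\operatorname{qs}(\widetilde A)}N-\eta\Big)\|A_N\|_F^2 .$$

For these densities, which depend on $N$, an approximation of quasiseparable rank $o(N)$ is hardly better than the zero matrix. A rotation removes the obstruction.

**Theorem 4.** *For every measure $\omega$ and every $N\ge2$, there is a real orthogonal $U$ with the following property. For every $0<\varepsilon\le\frac12$, some matrix $\widetilde A$ satisfies*

$$\|UA_NU^{\mathsf T}-\widetilde A\|_F\le\varepsilon\|A_N\|_F,\qquad \operatorname{qs}(\widetilde A)\le C\log^2N\,\log(1/\varepsilon),$$

*where $C$ is an absolute constant.*

The new basis consists of the Lagrange polynomials at the Gauss nodes, listed in an order adapted to the way the nodes cluster. No regularity of $\omega$ is needed.

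Some dependence on $\varepsilon$ is unavoidable. The matrices unitarily similar to a $q$-quasiseparable matrix form a closed set, by compactness of the unitary group. By Theorem 2, the HiPPO matrix of a generic measure has positive distance from this set when $q<N/60-2$. Appendix D proves Theorems 3 and 4.

## 6 Discussion

**Related work.** Our arguments draw on semiclassical orthogonal polynomials, dimension expanders and multipole expansions. Appendix A describes what we take from each.

**Limitations.** Our lower bounds concern the structure of the state matrix. They do not bound the running time of all algorithms, and they are consistent with the quasi-linear matrix-vector multiplication in [1]. Theorem 4 controls the error in $A$; passing to long convolution kernels would require a stability estimate as well. We do not claim that the constants $1/3$ and $1/60$, or the logarithmic factors, are optimal.

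**Conclusion and future work.** An LSSL that learns an exact quasiseparable HiPPO matrix in an orthonormal basis needs linear rank to cover all measures. Polylogarithmic rank suffices if a small error is accepted. It remains open whether any measure that is not semiclassical has bounded rank in suitably chosen orthonormal bases.

## A Related Work

**Structure of HiPPO matrices.** The results in [1, 3] are upper bounds for particular families of measures. Iserles [4] proves that Jacobi differentiation matrices are semiseparable of rank 2, and asks whether semiseparability is connected to the Askey scheme. Rank 2 for the derivative term also appears within the proof in [1]. Corollary 3.1 adds that the boundary term costs no further rank, and that 2 is optimal.

The proof of Theorem 1 also applies with $\sigma=1$ and $\nu=0$, for infinitely supported measures on $\mathbb R$ with finite moments. Below the diagonal, this gives twice the matrix studied in [4]. The property that governs bounded rank in that setting is therefore being semiclassical.

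**Semiclassical polynomials.** The link between Pearson equations and finite relations among derivatives of orthogonal polynomials is classical [5], and has matrix formulations [6]. Lemma B.1 is a variant of that link. We have not found the rank formula or the linear gap of Theorem 1 in earlier work.

**Dimension expanders.** Off-diagonal rank over all orthogonal decompositions is the dimension edge expansion studied in [7]. Reineke [8, Proposition 3.4] shows that the inequality in Lemma 4.1 is the exact constraint for three general unstructured matrices. The lemma attains it with Hankel matrices. Its proof uses the folded Wronskian of Guruswami and Kopparty [9], whose subspace designs underlie the expanders of [10]. Degenerating and then counting Wronskian zeros is an idea from Eisenbud and Harris [11]. These results do not apply directly to a HiPPO matrix, which has only $O(N)$ parameters. We know of no earlier version of Theorem 2.

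**Multipole methods.** The use of multipole expansions for differentiation at interpolation nodes is well known [12], and Theorem 4 uses the same expansion. What we add is an ordering that bounds every cut independently of the spacing of the nodes.

## B Proofs for the Polynomial Basis

### B.1 Proof of Theorem 1

For a pair $(\phi,\psi)$ with $\phi\ne0$, define the residual $E(g)=a(g,\phi)-\omega(g\psi)$. Call the pair an *$N$-pair* if $E$ vanishes on $\mathcal P_N$. Let $d_N$ be the least degree of an $N$-pair. This sequence is nondecreasing. For $1\le m\le N$, let

$$B_{m,N}=(A_{nk})_{m\le n<N,\ 0\le k<m}.$$

**Lemma B.1.** *A nonzero vector $c$ lies in $\ker B_{m,N}$ if and only if $\phi=\sum_{k<m}c_kp_k$ is the first member of an $N$-pair of degree less than $m$. Consequently $\operatorname{qs}(A_N)\ge d_N$.*

*Proof.* The entries of $B_{m,N}c$ are $a(p_n,\phi)$ for $m\le n<N$. If they vanish, take $\psi=\sum_{n<m}a(p_n,\phi)p_n$. Conversely, for an $N$-pair with $\deg\psi<m$ they equal $\omega(p_n\psi)=0$.

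Taking $m=N$ shows that $d_N<N$. If $d_N\ge1$, taking $m=d_N$ gives a block with $d_N$ columns and trivial kernel. ∎

**Lemma B.2.** *If $d_{N+1}>d_N$, then $d_{N+1}\ge(N+1)/3$.*

*Proof.* Choose an $N$-pair $(\phi_1,\psi_1)$ of degree $r_1=d_N$ and an $(N+1)$-pair $(\phi_2,\psi_2)$ of degree $r_2=d_{N+1}$. Let $E_1,E_2$ be their residuals. Since $r_1<r_2$, the first pair is not an $(N+1)$-pair. Hence $E_1$ is nonzero on every polynomial of degree exactly $N$.

Put $\chi_i=\psi_i+\sigma\phi_i'$ and $R=\phi_1\chi_2-\phi_2\chi_1$. Because $\deg\sigma\le1$, we have $r_i=\max(\deg\phi_i,\deg\chi_i)$ and $\deg R\le r_1+r_2$. On expanding (1), the terms containing $\nu$ or $g'$ cancel, leaving

$$E_1(g\phi_2)-E_2(g\phi_1)=\omega(gR)\quad\text{for all } g. \tag{3}$$

Suppose that $3r_2\le N$. For $g=R$, both arguments on the left have degree at most $r_1+2r_2<N$. Thus $\omega(R^2)=0$, and $R=0$.

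It follows that $\chi_1/\phi_1=\chi_2/\phi_2$, so $r_1-\deg\phi_1=r_2-\deg\phi_2$. Hence $\deg\phi_1<\deg\phi_2$. Now take $g$ of degree $N-\deg\phi_2$ in (3). The first term is nonzero and the other two vanish, a contradiction. ∎

**Lemma B.3.** *We have $d(\omega)=\sup_Nd_N\ge1$. This quantity is finite exactly when $\omega$ is semiclassical.*

*Proof.* Clearly $d_N\le d(\omega)$. Suppose that $d_N\le r$ for all $N$. The pairs in $\mathcal P_{r+1}^2$ whose residual vanishes on $\mathcal P_N$, now allowing $\phi=0$, form a decreasing sequence of finite-dimensional vector spaces. The sequence stabilizes, and each term contains an element with $\phi\neq0$. Hence $d(\omega)\le r$.

A Pearson pair of degree 0 can be scaled to $(1,c)$. Let $\mu_k=\omega((1+z)^k)$, so that $0<\mu_k\le2\mu_{k-1}$. Equation (2) would give $2k\mu_{k-1}=c\mu_k$ in the translated case, and $k+1=c$ in the scaled case. Both fail for large $k$.

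By the product rule, if $(\phi,\psi)$ is a Pearson pair and $f\ne0$ is a polynomial, then

$$(f\phi,\ f\psi-\sigma f'\phi) \tag{4}$$

is also a Pearson pair. In the same way, the polynomial $\phi$ in the definition of a semiclassical measure can be replaced by any nonzero multiple. If $\phi(-1)=0$, then $a(g,\phi)-\omega(\sigma\phi g')$ equals $0$ in the translated case and $\omega(g\phi)$ in the scaled case. Multiplying by $1+z$ therefore turns a Pearson pair into a semiclassical identity. Multiplying by $\sigma(1+z)$ gives the converse. ∎

*Proof of Theorem 1.* Suppose that $d=d(\omega)$ is finite, and fix a Pearson pair of degree $d$. The pair (4) has degree at most $d+\deg f$. By Lemma B.1, $\dim\ker B_{m,N}\ge m-d$, so every lower block has rank at most $d$. Above the diagonal, $\omega(\sigma p_n'p_k)=0$, so the upper blocks have rank at most $1\le d$.

By Lemma B.2, $d_{N+1}=d_N$ for all $N\ge3d$. Hence $d_N=d$ in this range, and Lemma B.1 gives $\operatorname{qs}(A_N)=d$.

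If $d(\omega)=\infty$, then $d_N>d_{N-1}$ for infinitely many $N$. For each of them, $\operatorname{qs}(A_N)\ge d_N\ge N/3$. ∎

### B.2 Proof of Corollary 3.1

Integration by parts gives

$$\omega\big((1-z^2)g'\big)=\omega\big(((\alpha+\beta+2)z+\alpha-\beta)g\big).$$

In the scaled case, $\phi=1-z$ therefore shows that $d(\omega)=1$. In the translated case, $\phi=1-z^2$ shows that $d(\omega)\le2$.

Suppose that the translated case has a Pearson pair of degree 1. By density, (2) holds for all $g\in C^1[-1,1]$. Test functions supported in the interior give $2(\phi\omega)'=-\psi\omega$. Thus $\phi\omega'/\omega$ is a polynomial, which forces

$$\alpha\phi(1)=\beta\phi(-1)=0.$$

Also, $\phi\omega$ has an integrable derivative, so it has limits at both endpoints. Integrating (2) by parts gives

$$(\phi\omega)(1)=0,\qquad(\phi\omega)(-1)=\phi(-1).$$

Whether or not $\alpha=0$, these conditions imply $\phi(1)=0$. So $\phi$ is a nonzero constant multiple of $1-z$, and $\phi(-1)\ne0$. Hence $\beta=0$, and the last condition becomes $2^\alpha=1$. Conversely, $(1-z,2)$ is a Pearson pair when $\alpha=\beta=0$. Theorem 1 completes the proof. ∎

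## C Proofs for Arbitrary Bases

Section C.1 proves Lemma 4.1. Section C.2 transfers it to a generic measure, and Section C.3 deduces Theorem 2.

### C.1 Proof of Lemma 4.1

Let $\gamma,\tau$ be indeterminates, and let $\mathbb K$ be an algebraic closure of the Laurent series field $\mathbb F_3(\gamma)((\tau))$. Extend the $\tau$-adic valuation to $\mathbb K$, with valuation ring $\mathcal O$ and maximal ideal $\mathfrak m$. The powers of $\gamma$ remain distinct in the residue field $\mathcal O/\mathfrak m$. Define

$$\Lambda_i(f)=\sum_{j=0}^{n-1}\tau^jf(\gamma^{in+j}),\qquad i=0,1,2.$$

We may assume that $s,t\ge1$. Choose a basis $f_1,\dots,f_s$ of $X$ with coefficients in $\mathcal O$ whose reductions $\bar f_b$ modulo $\mathfrak m$ are independent. To obtain one, take a maximal minor of least valuation in any coefficient matrix, normalize that submatrix to the identity, and apply Cramer's rule. Choose $g_1,\dots,g_t$ for $Y$ in the same way.

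For $1\le m\le n$, form the evaluation matrices

$$F_{i,m}=\big(f_b(\gamma^{in+j})\big)_{0\le j<m,\ 1\le b\le s},\qquad G_{i,m}=\big(g_b(\gamma^{in+j})\big)_{0\le j<m,\ 1\le b\le t}.$$

Let $s_{i,m}$ and $t_{i,m}$ be the ranks of their reductions.

**Step 1: Orthogonality forces rank loss.** We claim that

$$s_{i,m}+t_{i,m}\le m. \tag{5}$$

Put $\Delta=\operatorname{diag}(1,\tau,\dots,\tau^{m-1})$. The hypothesis on $\Lambda_i$ implies that $F_{i,m}^{\mathsf T}\Delta G_{i,m}$ has entries in $\tau^m\mathcal O$. Select $s_{i,m}$ columns of $F_{i,m}$ with independent reductions, and complete them to a matrix $F\in GL_m(\mathcal O)$. Construct $G$ likewise.

Then $H=F^{\mathsf T}\Delta G$ can be written as $H_0+\tau^mZ$, where $Z$ has entries in $\mathcal O$ and $H_0$ has a zero block of size $s_{i,m}\times t_{i,m}$. The entries of $H^{-1}$ lie in $\tau^{1-m}\mathcal O$. Hence $H^{-1}H_0\equiv I\pmod{\mathfrak m}$, and $H_0$ is invertible. The side lengths of a zero block in an invertible $m\times m$ matrix sum to at most $m$, which proves (5).

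Evaluation at $n$ distinct points is injective on polynomials of degree less than $n$. The case $m=n$ of (5) thus gives $s+t\le n$. Define the nonnegative rank losses

$$u_{i,m}=\min(m,s)-s_{i,m},\qquad v_{i,m}=\min(m,t)-t_{i,m}.$$

For each $i$, inequality (5) yields

$$\sum_{m=1}^n(u_{i,m}+v_{i,m})\ \ge\ \sum_{m=1}^{s+t}\big(\min(m,s)+\min(m,t)-m\big)=st. \tag{6}$$

**Step 2: A determinant bounds the total loss.** Over the residue field, consider the folded Wronskian

$$Q(y)=\det\big(\bar f_b(\gamma^cy)\big)_{0\le c<s,\ 1\le b\le s}.$$

Changing the basis of the span of the $\bar f_b$ multiplies $Q$ by a nonzero constant. In a monic basis with distinct degrees $k_b$, the coefficient of $y^{\sum_b k_b}$ is the nonzero Vandermonde determinant $\det(\gamma^{ck_b})$. Thus $Q\ne0$ and $\deg Q\le s(n-1)-\binom s2$.

A basis with distinct orders of vanishing at zero shows that $y^{\binom s2}$ divides $Q$. Hence $Q$ has at most $s(n-s)$ nonzero roots, counted with multiplicity.

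At $y=\gamma^{in+m-s}$, the last $\min(m,s)$ rows of the matrix defining $Q$ are rows of the reduction of $F_{i,m}$. The matrix therefore has corank at least $u_{i,m}$, and $Q$ vanishes there to at least that order. These points are distinct for $0\le i\le2$ and $1\le m\le n$. Consequently

$$\sum_{i,m}u_{i,m}\le s(n-s),\qquad\text{and likewise}\qquad\sum_{i,m}v_{i,m}\le t(n-t).$$

Summing (6) over the three values of $i$ proves the lemma. ∎

### C.2 Reduction Modulo 3

Let $\delta$ be either of the derivations $\partial$ and $(1+z)\partial$.

**Proposition C.1.** *Let $\omega$ be generic. Suppose that $V,W\subseteq\mathbb C[z]_{<3n}$ both have dimension $S$, and that $\omega(\delta^j(vw))=0$ for all $v\in V$, $w\in W$ and $j=0,1,2$. Then $S\le7n/5$.*

*Proof.* Fix $n$ and $S$. Over an algebraically closed field $\mathbb F$, say that a triple $(\lambda_0,\lambda_1,\lambda_2)$ of functionals on $\mathbb F[z]_{<6n-1}$ *splits* if there are two $S$-dimensional subspaces of $\mathbb F[z]_{<3n}$ whose products are annihilated by each $\lambda_j$. Multiplying any $\lambda_j$ by a scalar preserves splitting.

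We use the main theorem of elimination theory: a projective morphism of Noetherian schemes is closed [13, Theorem II.4.9]. The annihilation conditions define a closed subscheme of the product of an affine space and two Grassmannians over $\mathbb Z$. Its image in the affine space is therefore closed. With the Nullstellensatz, this gives the following statement.

> There are finitely many polynomials $R_\ell$ with integer coefficients in the numbers $\lambda_j(z^k)$ such that, over every algebraically closed field, a triple splits if and only if all $R_\ell$ vanish.

In particular, if a triple depends polynomially on a parameter $\zeta$ and splits for all $\zeta\ne0$, then it splits at $\zeta=0$.

**Step 1: From one measure to all functionals.** Write $h\delta$ for $h\circ\delta$. Each $R_\ell(h,h\delta,h\delta^2)$ is an integer polynomial in $h(1),\dots,h(z^{6n-2})$. By hypothesis, it vanishes at $h=c\omega$ for every $c\in\mathbb C$.

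Choose $c$ transcendental over the field generated by the moments. The numbers $c,c\omega(z),c\omega(z^2),\dots$ are then algebraically independent, so the polynomial is identically zero. Hence $(h,h\delta,h\delta^2)$ splits for every $h$ over every algebraically closed field.

**Step 2: Reduction to $\delta=\partial$.** Suppose that $\delta=(1+z)\partial$. For $\zeta\ne0$, the substitution $\Phi f(z)=f(\zeta z)$ preserves products and degrees, and

$$\zeta\,\Phi\delta\Phi^{-1}=(1+\zeta z)\partial=:\delta_\zeta.$$

Applying Step 1 to $h\Phi$ shows that $(h,h\delta_\zeta,h\delta_\zeta^2)$ splits. Setting $\zeta=0$, we conclude that $(h,h\partial,h\partial^2)$ splits for every $h$.

**Step 3: Three independent functionals.** Work over the field $\mathbb K$ of Lemma 4.1, and put $y=z^3$. Every polynomial has a unique expansion $f=f_0(y)+zf_1(y)+z^2f_2(y)$. In characteristic 3,

$$f'=f_1+2zf_2,\qquad f''=2f_2.$$

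Define $h(f)=\Lambda_2(f_2)+\zeta\Lambda_1(f_1)+\zeta^2\Lambda_0(f_0)$. For $\zeta\ne0$,

$$\frac{h(f')}{2\zeta}=\Lambda_1(f_2)+\frac\zeta2\Lambda_0(f_1),\qquad\frac{h(f'')}{2\zeta^2}=\Lambda_0(f_2).$$

Together with $h$, these form a splitting triple that depends polynomially on $\zeta$. Setting $\zeta=0$ gives $S$-dimensional subspaces $V',W'\subseteq\mathbb K[z]_{<3n}$ such that

$$\Lambda_i\big((vw)_2\big)=0\qquad(v\in V',\ w\in W',\ i=0,1,2). \tag{7}$$

**Step 4: Counting dimensions.** For $j=0,1,2$, define subspaces of $\mathbb K[y]_{<n}$ by

$$X_j=\{v_j: v\in V',\ v_k=0\text{ for }k>j\},\qquad Y_j=\{w_{2-j}: w\in W',\ w_k=0\text{ for }k>2-j\}.$$

They are the successive quotients of filtrations of $V'$ and $W'$. Their dimensions $s_j,t_j$ therefore satisfy $\sum s_j=\sum t_j=S$.

For $v,w$ as in these definitions, $(vw)_2=v_jw_{2-j}$. By (7), Lemma 4.1 applies to $(X_j,Y_j)$. With $\rho_j=n-s_j-t_j$, its conclusion reads $(s_j+t_j)\rho_j\ge s_jt_j$. Thus

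$$0\le\min(s_j,t_j)\le2\rho_j,$$

which also holds when $s_j=t_j=0$.

Either $s_j\le t_j$ for at least two indices, or $t_j\le s_j$ for at least two. In the first case, bound two of the $s_j$ by $2\rho_j$ and the third by $n$. In the second case, do the same with the $t_j$. Either way,

$$S\le n+2\sum_j\rho_j=n+2(3n-2S),$$

so $5S\le7n$. ∎

### C.3 Proof of Theorem 2

We may assume that $N\ge3$. Put

$$q=\operatorname{qs}(TA_NT^{-1}),\qquad r=\operatorname{qs}(TT^*),\qquad m=\lfloor N/2\rfloor,\qquad n=\lfloor N/3\rfloor.$$

Let $\delta=\partial$ in the translated case and $\delta=(1+z)\partial$ in the scaled case. The operator $p_i\mapsto\sum_kA_{ik}p_k$ equals $2\delta$ plus an operator of rank one in the first case, and $\delta+I$ in the second. In the basis $e_i=\sum_kT_{ik}p_k$, both off-diagonal blocks of $\delta$ at the cut $m$ therefore have rank at most $q+1$.

Let $V_0=\operatorname{span}\{e_i:i<m\}$ and $W_0=\operatorname{span}\{\overline{e_i}:i\ge m\}$, where the bar now denotes complex conjugation of coefficients. Conjugation commutes with $\delta$. Hence the induced maps $V_0\to\mathcal P_N/V_0$ and $W_0\to\mathcal P_N/W_0$ have rank at most $q+1$. Also, $\omega(e_i\overline{e_j})=(TT^*)_{ij}$, so the bilinear form $\omega(vw)$ has rank at most $r$ on $V_0\times W_0$.

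Define

$$
\begin{aligned}
W&=\{w\in W_0:\ \delta w,\ \delta^2w\in W_0\},\\
V&=\{v\in V_0:\ \delta v,\ \delta^2v\in V_0,\ \text{ and }\ \omega((\delta^jv)w)=0\ \text{ for all }w\in W_0,\ j=0,1,2\}.
\end{aligned}
$$

Imposed in the order shown, each membership condition removes at most $q+1$ dimensions. Each of the three orthogonality conditions removes at most $r$. By the Leibniz rule, $\omega(\delta^j(vw))=0$ on $V\times W$ for $j=0,1,2$.

Intersecting with $\mathbb C[z]_{<3n}$ removes at most $N-3n$ further dimensions from each space. Passing to subspaces of equal dimension and applying Proposition C.1 gives

$$m-2(q+1)-3r-(N-3n)\le\frac{7n}5.$$

Since $m\ge(N-1)/2$ and $n\ge(N-2)/3$,

$$2q+3r\ \ge\ \frac{8n}5-\frac{N+1}2-2\ \ge\ \frac{N-107}{30}\ \ge\ \frac N{30}-4.$$

For unitary $T$ we have $r=0$, which gives the second claim. ∎

## D Proofs for Approximation

### D.1 Proof of Theorem 3

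Write $N=2n$. Choose distinct points $x_1,\dots,x_n\in[-1,1)$ with $\sigma(x_i)>0$, taking $x_1=-1$ in the translated case. For small $t>0$, let $\omega_t$ be the uniform probability measure on the $n$ pairs $\{x_i,\ x_i+t\sigma(x_i)\}$. Its support is finite, but it defines an inner product on $\mathcal P_N$, so (1) defines a matrix $A=A_N(\omega_t)$.

Evaluation at the $N$ atoms identifies $\mathcal P_N$ with $\mathbb R^N$, with an inner product that does not depend on $t$. Each Lagrange polynomial has coefficients $O(1/t)$, since its denominator has exactly one factor of order $t$. If $f\in\mathcal P_N$ has bounded values at the atoms, the mean value theorem therefore gives

$$t\,\sigma(z)f'(z)=f(x_i+t\sigma(x_i))-f(x_i)+O(t)$$

at either atom $z$ of the $i$th pair. Thus $t\sigma\partial$ converges to the operator $Z$ that acts on each pair by $(u,v)\mapsto(v-u,v-u)$.

Let $\mathcal E$ be the space of vectors that are constant on each pair. The operator $Z$ vanishes on $\mathcal E$, and $Z/2$ maps $\mathcal E^\perp$ isometrically onto $\mathcal E$. The subspace $\mathcal P_n$ converges to $\mathcal E$, because evaluation at $x_1,\dots,x_n$ is bijective on $\mathcal P_n$.

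The contribution of $\nu$ to $A$ stays bounded. In the scaled case it is $I$. In the translated case its norm is $2\sum_{k<N}p_k(-1)^2=2N$, since $-1$ is an atom of mass $1/N$.

The block $B_{n,N}$ represents the compression from $\mathcal P_n^\perp$ to $\mathcal P_n$. Hence all $n$ singular values of $tB_{n,N}$ tend to 2, while $t^2\|A\|_F^2\to4n$. For each $0\le q\le n$, the Eckart–Young theorem gives

$$\frac{\min_{\operatorname{rank}L\le q}\|B_{n,N}-L\|_F^2}{\|A\|_F^2}\ \longrightarrow\ 1-\frac qn .$$

Fix $t$ so that each ratio is within $\eta/2$ of its limit. The ratios are continuous in the moments of order at most $2N-2$, because the moment matrix is positive definite. Positive polynomial densities are weakly dense among probability measures on $[-1,1]$. We can therefore replace $\omega_t$ by such a density while changing each ratio by less than $\eta/2$.

Finally, the corresponding block of any $\widetilde A$ has rank at most $\operatorname{qs}(\widetilde A)\le n$. The error on this block alone gives the claim. ∎

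### D.2 Proof of Theorem 4

**Lemma D.1.** *Any $N\ge2$ distinct reals can be ordered as $x_1,\dots,x_N$ so that the following holds. For every integer $p\ge1$, some matrix $K$ with zero diagonal and $\operatorname{qs}(K)=O(p\log^2N)$ satisfies*

$$\Big|K_{ij}-\frac1{x_j-x_i}\Big|\le\frac{3^{-p}}{|x_j-x_i|}\qquad(i\ne j).$$

*The implied constant is absolute.*

*Proof.* We first split a set of $m\ge5$ points. Put $k=\lceil m/4\rceil$. Take a shortest closed interval containing $k$ points, and let $\ell$ be its length. The open intervals of length $\ell$ on either side each contain at most $k-1$ points. Each therefore contains an empty open gap of length $\eta=\ell/k$.

Let $I$ be the set of points between these two gaps. Then $k\le|I|\le3k-2$, so both $I$ and its complement have at most $4m/5$ points. The set $I$ has diameter at most $3k\eta$, and its distance from the complement is at least $\eta$.

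Next we approximate the interaction between the two parts. Put $b=\max I$, and divide $I$ into $O(\log m)$ groups according to the integer $j\ge0$ for which

$$2^j\eta\le b+\eta-x<2^{j+1}\eta.$$

Let $c=b+\eta-\frac32\,2^j\eta$. For $x$ in group $j$ and $y\ge b+\eta$, we have $|x-c|\le(y-c)/3$. The identity

$$\frac1{y-x}=\sum_{l<p}\frac{(x-c)^l}{(y-c)^{l+1}}+\Big(\frac{x-c}{y-c}\Big)^p\frac1{y-x}$$

gives an approximation of rank at most $p$ for this group, with entrywise relative error at most $3^{-p}$. Points to the left of $I$ are handled symmetrically. Both blocks between $I$ and its complement thus have approximations of rank $O(p\log m)$.

List $I$ before its complement and recurse on both parts. Within sets of at most four points, keep the exact entries. The ordering does not depend on $p$, and the recursion has depth $O(\log N)$.

For any cut, the sets of the recursion that straddle it form a chain. The off-diagonal block at that cut is a sum of zero-padded submatrices, one for each set in the chain. Each has rank $O(p\log N)$, which proves the lemma. ∎

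*Proof of Theorem 4.* Order the zeros $x_i$ of $p_N$ as in Lemma D.1. Gauss quadrature provides weights $\lambda_i>0$ such that $\omega(f)=\sum_i\lambda_if(x_i)$ whenever $\deg f<2N$. The polynomials

$$e_i(z)=\frac{p_N(z)}{\sqrt{\lambda_i}\,p_N'(x_i)(z-x_i)}$$

are therefore an orthonormal basis of $\mathcal P_N$. Let $U$ be the corresponding orthogonal matrix.

Write $A=M+R$, where $M_{nk}=\omega(\sigma p_n'p_k)$ and $R$ is the contribution of $\nu$. Then $\operatorname{qs}(URU^{\mathsf T})\le1$. For $i\ne j$, quadrature gives

$$(UMU^{\mathsf T})_{ij}=\omega(\sigma e_i'e_j)=\frac{\sigma(x_j)\sqrt{\lambda_j}\,p_N'(x_j)}{\sqrt{\lambda_i}\,p_N'(x_i)}\cdot\frac1{x_j-x_i}.$$

Replace $1/(x_j-x_i)$ by $K_{ij}$, keep the diagonal, and add $URU^{\mathsf T}$. Call the result $\widetilde A$. Row and column scalings do not increase block ranks, so $\operatorname{qs}(\widetilde A)=O(p\log^2N)$. The error is at most $3^{-p}$ times the Frobenius norm of the off-diagonal part of $UMU^{\mathsf T}$.

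In the scaled case $R=I$, so that norm is at most $\|A\|_F$. In the translated case $R$ is symmetric and agrees with $A$ on and above the diagonal. Hence $\|R\|_F\le\sqrt2\,\|A\|_F$ and $\|M\|_F\le3\|A\|_F$. Taking $p=\lceil\log_3(3/\varepsilon)\rceil$ completes the proof. ∎
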